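# The Value of Observing Receiver's Type in Maxmin Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sender wants approval from a Receiver who approves when the posterior mean of a state in $[0,1]$ exceeds his private cutoff in $[0,1]$. She knows only the first $k$ moments of the cutoff distribution and has maxmin preferences. I bound, over all priors, how much her guarantee improves if she can observe the cutoff and tailor her experiment to it. In the known-mean model of Sapiro-Gheiler (2021), the guarantee at most doubles, and I find the exact frontier of possible improvements. With $k$ moments it rises by a factor of at most $\lfloor k/2\rfloor+2$. Binary-state examples show that this factor is best possible for every odd $k$, and for every $k$ if ties favor Sender. With two moments and ties broken against Sender, the best factor is $9/4$. The main step is a sharp inequality between total surplus and monopoly revenue for monotone hulls of polynomials.

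*JEL Classification:* D81, D82, D83

## 1. Introduction

A mayor is commissioning a study to win residents over to a transit project. Each resident has a standard that the project must meet, and the mayor knows only the average standard. She therefore designs one public study that does well against every electorate with that average. Now a data vendor offers to tell her each resident's standard, so that she can show different evidence to different people. How much more support could she then guarantee? Would the answer change if she already knew the variance and skewness of the standards?

Sapiro-Gheiler (2021) studies the mayor's problem before the vendor arrives. I ask how far the guarantee in that model can be improved by information about Receiver. Observing the cutoff is the natural benchmark, since noisy data and self-reports can do no better. For a Bayesian Sender the proportional gain is unbounded. With uniformly distributed cutoffs and a binary state that is high with probability $\pi$, observing the cutoff multiplies her utility by $1+\ln(1/\pi)$.

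For a maxmin Sender who knows $k\ge1$ moments, the gain is bounded uniformly in the prior. The table gives the supremum, over all priors on $[0,1]$ and all feasible moments, of the ratio between her guarantees with and without observation.

| Known moments | $1$ | $2$ | $3$ | odd $k$ | even $k\ge4$ |
|---|---|---|---|---|---|
| Ties favor Sender | $2$ | $3$ | $3$ | $(k+3)/2$ | $k/2+2$ |
| Ties against Sender | $2$ | $9/4$ | $3$ | $(k+3)/2$ | in $[k/2+1,\ k/2+2]$ |

Every entry is exact except the last, which I do not determine. With a known mean and ties against Sender, I also find the largest possible improvement at each level of the original guarantee. Observation at most doubles the worst-case approval rate, at most halves the worst-case rejection rate, and adds at most $1-1/\sqrt2\approx0.29$ to Sender's utility.

The upper bounds come from a statement about demand curves. If demand is the monotone hull of a polynomial of degree at most $2n-1$, then total surplus is at most $n+1$ times monopoly revenue. For $n=1$ this is the familiar factor of two for linear demand. I prove the general case by Gaussian quadrature and an induction that merges roots. The matching examples have one dispersed group of lenient Receivers and several blocs of increasingly demanding ones.

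## 2. Related Literature

The model is a Bayesian persuasion problem (Kamenica and Gentzkow, 2011) with the preferences and ambiguity of Sapiro-Gheiler (2021). That paper solves the binary-state problem and shows that double-truncated uniform distributions are optimal in a range of cases with richer priors. I borrow its lower truncation, and I use its binary-state solution to show that my frontier is attained. Kolotilin et al. (2017) show that, with these payoffs, eliciting Receiver's type achieves nothing beyond a public experiment. Any gain must therefore come from observing the type.

Three works make closely related comparisons.

- Babichenko et al. (2021) compare a Sender who knows only Receiver's ranking of the states with one who knows his utility. Their comparison is type by type and uses no moment information. Regret is at most $1/e$, but the multiplicative loss is logarithmic and has no constant bound.
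- Candogan and Strack (2023) show, in a Bayesian model with many actions and $n$ types, that public signals may earn only a $1/n$ share of the optimal mechanism's payoff.
- Brethouwer et al. (2024) study General Lotto games, in which each player faces only a mean constraint. Their solution implies that seeing the opponent's draw doubles the weaker player's value. This is the closest precedent for the factor of two. My Sender faces the full mean-preserving contraction constraint of an arbitrary prior, separately for each type.

I know of no earlier bound of this kind for higher moments.

Several tools are classical. Polynomial certificates and quadrature are standard in moment problems (Isii, 1962; Karlin and Studden, 1966). Monotone hulls of polynomials appear in the robust selling problem of Carrasco et al. (2018). Surplus bounds for concave demand are well known (Anderson and Renault, 2003). Describing the whole frontier of informed and uninformed payoffs follows the prophet regions of Hill (1983).

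## 3. Model

### 3.1. Setup and Preferences

Sender (she) and Receiver (he) have a common prior $F$ over a state $\omega\in[0,1]$, with mean $\pi\in(0,1)$. I make no other assumption on $F$. Receiver's type $r\in[0,1]$ is independent of the state. He chooses $a\in\{0,1\}$ and gets $a(\omega-r)$, while Sender gets $a$.

Sender commits to an experiment, which induces a distribution $G$ of posterior means $q$. Let $c(x)=\mathbb E_F[(\omega-x)_+]$. The feasible distributions are the mean-preserving contractions (MPCs) of $F$:
$$\mathcal G=\Big\{\text{cdf }G\text{ on }[0,1]\ \Big|\ \int_x^1(1-G(q))\,dq\le c(x)\ \ \forall x\in[0,1],\text{ with equality at }x=0\Big\}.$$

Let $S_G(r)$ be the probability that type $r$ approves. It equals $\Pr_G(q>r)$ if ties are broken against Sender, as in Sapiro-Gheiler's main model, and $\Pr_G(q\ge r)$ if ties favor her.

Sender knows that the type distribution lies in
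$$\mathcal T=\Big\{\text{cdf }T\text{ on }[0,1]\ \Big|\ \int r^j\,dT(r)=m_j\text{ for }j=1,\dots,k\Big\},$$
which I assume is nonempty. When $k=1$, I write $r^*$ for $m_1$.

### 3.2. Two Maxmin Problems

A Sender who observes $r$ before choosing her experiment can come arbitrarily close to the approval probability
$$p(r)=\sup_{G\in\mathcal G}S_G(r).$$
Her guarantees without and with observation are
$$V=\sup_{G\in\mathcal G}\ \inf_{T\in\mathcal T}\int S_G\,dT,\qquad W=\inf_{T\in\mathcal T}\int p\,dT.$$
Clearly $V\le W$.

I call $F$ *binary* if its support is $\{0,1\}$. In that case $p(r)=\min\{1,\pi/r\}$ for $r<1$, and $p(1)=\pi$ if ties favor Sender. If ties are broken against her, then $p(1)=0$ for every prior.

## 4. The Known-Mean Setting

With one known moment, the largest possible improvement has a closed form.

**Proposition 1.** *Let $k=1$ and let ties be broken against Sender. For every prior and every $r^*\in(0,1)$,*
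$$W\le\Phi(V),\qquad\text{where}\quad\Phi(V)=\begin{cases}2V & V\le 1/4,\\ 1-\dfrac1{8V} & 1/4\le V\le 1/2,\\ \dfrac{1+V}2 & V\ge 1/2.\end{cases}$$
*In particular $W\le2V$, $\ 1-W\ge(1-V)/2$, and $W-V\le1-1/\sqrt2$. For the binary prior with $\pi=1/4$, the equality $W=\Phi(V)$ holds at every $r^*$, and $V$ ranges over $(0,1)$.*

*Proof.* See Appendix A2. ∎

The informed Sender's guarantee is the height at $r^*$ of a line lying below $p$. A Sender who knows $r$ needs only one favorable posterior, so she must fit a single rectangle under that line into the integral constraint. To match the line at all types at once, she must fit the whole triangle, which has twice the area of the largest rectangle. Halving the line therefore makes it feasible. When the guarantee is already high, it is cheaper to shorten the triangle's base, which gives the other two branches of $\Phi$.

## 5. The Multiple-Moment Setting

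### 5.1. An Upper Bound for Every Prior

Further moments weakly raise both guarantees, but they can raise $W$ by much more than $V$. The next result limits this effect.

**Proposition 2.** *For every prior, every $k\ge1$, all feasible moments, and either tie-breaking rule,*
$$W\le\big(\lfloor k/2\rfloor+2\big)\,V.$$
*If $k=2$ and ties are broken against Sender, then $W\le\frac94V$.*

*Proof.* See Appendix B4. ∎

The line of Section 4 is now a polynomial of degree at most $k$. Approval probabilities fall with the type, so Sender can match this polynomial only by matching its monotone hull. For a continuous function $\phi$ on $[0,L]$, define
$$\operatorname{Area}(\phi)=\int_0^L\max_{s\in[r,L]}\phi(s)_+\,dr,\qquad \operatorname{Rev}(\phi)=\max_{s\in[0,L]}s\,\phi(s).$$
If the hull is read as a demand curve, these are total surplus and monopoly revenue. The key step (Lemma 7) is that every polynomial $P$ of degree at most $2n-1$ satisfies
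$$\operatorname{Area}(P)\le(n+1)\operatorname{Rev}(P).\tag{1}$$

To see where $n+1$ comes from, normalize revenue to one. The polynomial can be tangent to the hyperbola $1/s$ at $n$ points. If these are far apart, the first contributes a triangle of area about two, and each later one contributes a rectangle of area about one. The difficulty is to show that no other placement does better. There is little room for error: when $n=2$, every placement of the tangencies gives area exactly three on the half-line.

### 5.2. Matching Examples

**Proposition 3.** *The supremum of $W/V$ over binary priors and feasible moments with $V>0$ is:*

1. *exactly $\lfloor k/2\rfloor+2$, if $k$ is odd or ties favor Sender;*
2. *exactly $9/4$, if $k=2$ and ties are broken against Sender;*
3. *at least $k/2+1$, if $k\ge4$ is even and ties are broken against Sender.*

*Proof.* See Appendix B5. ∎

The examples use the moments of an electorate with a uniform group of low types and $\lfloor k/2\rfloor$ blocs at geometrically increasing cutoffs. Each bloc's size is roughly proportional to its cutoff. A public experiment can then earn only about as much as one aimed at a single bloc. An informed Sender earns that amount from each bloc, and twice that amount from the uniform group. A polynomial certificate shows that Nature cannot undo this gain while preserving the moments. When $k$ is even, the last bloc sits at $r=1$, which is why tie-breaking matters.

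## 6. Extensions

### 6.1. MPC Games

Sapiro-Gheiler places the known-mean problem in a class of *MPC games*, where each player chooses an MPC of a given distribution and the higher draw wins. The factor of two holds in every such two-player game on $[0,1]$ when Sender loses ties.

**Proposition 4.** *Let ties be broken against Sender, and let $\mathcal T$ instead be the set of all MPCs of an arbitrary distribution $T_0$ on $[0,1]$. Then $W\le2V$ for every prior.*

*Proof.* See Appendix C1. ∎

### 6.2. Continuous Priors

For odd $k$, the examples do not depend on atoms in the prior.

**Corollary 1.** *For odd $k$ and either tie-breaking rule, the supremum of $W/V$ remains $(k+3)/2$ when the prior must have a smooth, strictly decreasing density.*

*Proof.* See Appendix C2. ∎

## 7. Conclusion

When only the mean cutoff is known, one public experiment guarantees at least half of what a fully informed Sender could guarantee, whatever the prior. Starting from the mean, each further pair of moments raises the worst-case ratio by exactly one. In this sense, aggregate and individual information about Receivers can be complements. The exact constant for even $k\ge4$ with ties against Sender remains open; Propositions 2 and 3 determine it to within one.

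## Appendix A: Omitted Proofs for Section 4

### A1: Feasibility and Certificates

These three lemmas hold for every prior and every $k$.

**Lemma 1.** *If $0\le x\le r\le1$, then $(r-x)\,p(r)\le c(x)$.*

*Proof.* For $G\in\mathcal G$, we have $(r-x)\Pr_G(q\ge r)\le\mathbb E_G[(q-x)_+]\le c(x)$. ∎

**Lemma 2.** *Let $S:[0,1]\to[0,1]$ be continuous and nonincreasing, with $\int_x^1S\le c(x)$ for all $x$. Suppose that ties favor Sender or that $S(1)=0$. Then some $G\in\mathcal G$ has $S_G\ge S$.*

*Proof.* The continuous function $\ell\mapsto\ell+\int_\ell^1S$ is at most $\pi$ at $0$ and equals $1$ at $1$. Choose $\ell<1$ where it equals $\pi$. Let $G=0$ on $[0,\ell)$, let $G=1-S$ on $[\ell,1)$, and let $G(1)=1$. Then $G$ has mean $\pi$.

For $x\ge\ell$, the integral constraint holds by hypothesis. For $x<\ell$, we have $\int_x^1(1-G)=\pi-x\le c(x)$. Thus $G\in\mathcal G$. Clearly $S_G\ge S$ on $[0,1)$. The inequality also holds at $1$, since $G$ has mass $S(1)$ there. ∎

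**Lemma 3.** *At least one of the following holds, and (a) holds if $k=1$ and $r^*\in(0,1)$.*

*(a) There is a polynomial $P$ of degree at most $k$ with $P\le p$ on $[0,1]$ and $\int P\,dT=W$ for all $T\in\mathcal T$.*

*(b) All $T\in\mathcal T$ are supported on a common set of at most $\lfloor k/2\rfloor+1$ points.*

*Proof.* The feasible moment vectors form a convex set $M\subset\mathbb R^k$, on which $W$ is a finite convex function.

If $m$ is interior to $M$, as it is when $k=1$ and $r^*\in(0,1)$, there is an affine function $\Lambda\le W$ with $\Lambda(m)=W(m)$. Put $P(r)=\Lambda(r,\dots,r^k)$. The point mass at $r$ has moments $(r,\dots,r^k)$, so $P(r)\le p(r)$. This gives (a).

Otherwise, a hyperplane supporting $M$ at $m$ gives a nonzero polynomial of degree at most $k$ that is nonnegative on $[0,1]$ and integrates to zero under every $T\in\mathcal T$. Its interior zeros are multiple, so it has at most $\lfloor k/2\rfloor+1$ distinct zeros in $[0,1]$. This gives (b). ∎

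### A2: Proof of Proposition 1

Assume $W>0$, since otherwise the bound is trivial. The affine function in Lemma 3 satisfies $P(0)\le1$, $P(r^*)=W$, and $P(1)\le0$. Hence $P(r)=\alpha(1-r/u)$ with $0<\alpha\le1$ and $r^*<u\le1$. Lemma 1 at $r=(x+u)/2$ gives
$$c(x)\ge\frac{\alpha(u-x)^2}{4u}\qquad\text{for }x\le u.$$

Fix $\theta\in[1/2,1]$ and let $S(r)=\frac{\alpha}{2\theta}\big(1-\frac r{\theta u}\big)_+$. Then $S\le1$ and $S(1)=0$. The integral $\int_x^1S$ vanishes for $x\ge\theta u$, and for $x\le\theta u$,
$$\int_x^1S=\frac{\alpha(u-x/\theta)^2}{4u}\le c(x).$$
By Lemma 2 and the mean restriction,
$$V\ge\frac{\alpha}{2\theta}\Big(1-\frac{r^*}{\theta u}\Big)=\frac{W-\alpha(1-\theta)}{2\theta^2}.$$
Therefore $W\le2\theta^2V+1-\theta$. The choices $\theta=1$, $\theta=1/(4V)$, and $\theta=1/2$ give the three branches of $\Phi$. The first and third choices are valid for every $V$, and $\theta=1/\sqrt2$ gives the additive bound.

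For the binary prior with $\pi=1/4$, we have $p(r)\ge1-r$, so $W\ge1-r^*$. By Proposition 1 and Lemma 3 of Sapiro-Gheiler (2021),
$$V=\begin{cases}1-2r^* & r^*\le1/4,\\ 1/(8r^*) & 1/4\le r^*\le1/2,\\ (1-r^*)/2 & r^*\ge1/2.\end{cases}$$
In each case $\Phi(V)=1-r^*$, so equality holds. ∎

## Appendix B: Omitted Proofs for Section 5

### B1: Polynomials Tangent to the Hyperbola

For $0<x_1\le\dots\le x_n$, define
$$A(r)=\prod_{i=1}^n\Big(1-\frac r{x_i}\Big),\qquad P_A(r)=\frac{1-A(r)^2}r,$$
$$H_A(r)=\sup_{s\ge r}P_A(s)_+,\qquad J(A)=\int_0^\infty H_A(r)\,dr.$$

The function $P_A$ is a polynomial of degree $2n-1$. We have $H_A(r)\le1/r$, with equality at each root of $A$. Beyond the largest root, $|A|$ increases, so $H_A=(P_A)_+$ there. Multiplying all roots by a common positive constant leaves $J(A)$ unchanged.

I will show that $J(A)\le n+1$, starting with two base cases.

**Lemma 4.** *If $n=1$, then $J(A)=2$. If $n=2$, then $J(A)\le3$.*

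*Proof.* For $n=1$, scale so that $x_1=1$. Then $P_A=2-r$ and $J(A)=2$.

For $n=2$, scale so that $x_1+x_2=1$, and put $\beta=1/(x_1x_2)\ge4$. Then $A=1-\beta r(1-r)$, and
$$P_A=2\beta(1-r)-\beta^2r(1-r)^2,\qquad P_A'=-2\beta-\beta^2(1-r)(1-3r).$$
Thus $P_A(1)=0$, $P_A<0$ on $(1,\infty)$, and
$$\int_0^1P_A=\beta-\frac{\beta^2}{12}=3-\frac{(\beta-6)^2}{12}.$$

If $\beta\le6$, then $P_A$ is nonincreasing because $(1-r)(1-3r)\ge-1/3$. Hence $J(A)$ equals this integral and is at most $3$.

If $\beta>6$, put $\Delta=\sqrt{1-6/\beta}$. The local maximum of $P_A$ is at $r_2=(2+\Delta)/3<1$. With $r_1=r_2-\Delta>0$,
$$P_A(r_2)-P_A(r)=\beta^2(r-r_1)(r-r_2)^2.$$
So $H_A=P_A(r_2)$ on $[r_1,r_2]$, and $H_A=P_A$ elsewhere on $[0,1]$. The added area is $\beta^2\Delta^4/12=(\beta-6)^2/12$, and $J(A)=3$. ∎

The informal remark in Section 5.1 that every placement gives area three thus needs a restriction: equality holds exactly when $\beta\ge6$, that is, when $x_2/x_1\ge2+\sqrt3$. Only the inequality $J(A)\le3$ is used below.

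### B2: Removing a Root

In this subsection $n\ge3$. Scale so that $x_n=1$, and write $y=x_{n-1}\le1$. For $r\ge y$, define
$$B(r)=\prod_{i<n}\Big(\frac r{x_i}-1\Big),\qquad D(r)=H_A(r)-\frac{(1-B(r)^2)_+}r.$$
Then $|A(r)|=|1-r|\,B(r)$ for $r\ge y$.

The first lemma absorbs the largest root into the others while preserving the sum of the reciprocals of the roots.

**Lemma 5.** *There is a polynomial $\hat A$ of the form in Appendix B1, with $n-1$ roots, such that*
$$J(A)\le J(\hat A)+\ln(1+y)+\int_y^\infty D(r)\,dr.$$

*Proof.* Choose $\hat y\in(0,y)$ to solve $\sum_{i<n}(1/\hat y-1/x_i)_+=1$. The term $i=n-1$ shows that $y/\hat y\le1+y$. Let $\hat A$ have roots $\hat x_i=\min\{x_i,\hat y\}$ for $i<n$. I compare $A$ and $\hat A$ on three intervals.

*The interval $[0,\hat y]$.* Let $I=\{i<n:x_i>\hat y\}$. For $r\le\hat y$ and $x\ge\hat y$, Bernoulli's inequality gives $1-r/x\ge(1-r/\hat y)^{\hat y/x}$. Apply this to $x=1$ and to each $x_i$ with $i\in I$. The exponents sum to $|I|$ by the choice of $\hat y$, so
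$$(1-r)\prod_{i\in I}(1-r/x_i)\ge(1-r/\hat y)^{|I|}.$$
The remaining factors of $A$ and $\hat A$ agree, so $P_A\le P_{\hat A}$ on $[0,\hat y]$. For $s\ge\hat y$, we also have $P_A(s)\le1/\hat y=P_{\hat A}(\hat y)$. Hence $H_A\le H_{\hat A}$ on $[0,\hat y]$.

*The interval $[\hat y,y]$.* Since $H_A\le1/r$, its integral here is at most $\ln(y/\hat y)\le\ln(1+y)$.

*The tails.* Since $1\le\hat y/\hat x_i\le y/x_i$ for each $i<n$, we have $|\hat A(\hat y\rho)|\le B(y\rho)$ for all $\rho\ge1$. The measure $dr/r$ is scale invariant, so
$$\int_{\hat y}^\infty H_{\hat A}\ge\int_y^\infty\frac{(1-B^2)_+}r\,dr.$$

Combining the three comparisons proves the lemma. ∎

The second lemma shows that this operation loses at most one unit of area.

**Lemma 6.** $\displaystyle\ln(1+y)+\int_y^\infty D(r)\,dr\le1$.

*Proof.* The function $B$ increases strictly from $B(y)=0$, and $B(2y)\ge1$. Let $z$ solve $B(z)=1$, and put $w=z-y\in(0,y]$. Because $B$ has at least two factors,
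$$\frac{B(r)}{r(r-y)}\ \text{ is nondecreasing on }(y,\infty).\tag{2}$$

Fix $r\in[y,1]$ and let $b=B(r)$. For every $s\ge r$,
$$P_A(s)\le\frac{1-b^2(1-s)^2}s=\frac{1-b^2}s+b^2(2-s).$$
If $b\le1$, the right side decreases in $s$. If $b\ge1$, it is at most $2b^2-2b\sqrt{b^2-1}$ by the AM–GM inequality. Put $\psi(b)=(b-\sqrt{b^2-1})^2$. Then, on $[y,1]$,
$$D(r)\le\begin{cases}(2-r)B(r)^2 & r\le z,\\ 1+\psi(B(r)) & r\ge z.\end{cases}\tag{3}$$
The function $\psi$ is decreasing, and the substitution $b=\cosh v$ gives $\int_1^\infty\psi=1/3$. I will also use that $r^2(2-r)$ increases from $0$ to $1$ on $[0,1]$.

**Case 1: $z\ge1$.** Let $d=1-y$. If $d>0$, then (2) and $B(1)\le1$ give $B(r)\le r(r-y)/d$ on $[y,1]$. By (3),
$$\int_y^1D\le d/3,$$
and this is trivial if $d=0$.

Put $\lambda=\frac43(1+d/6)$ and $\gamma=\lambda-1=(3+2d)/9$. For $r=1+s>1$, let $t=\lambda r-1=\gamma+\lambda s$. Then
$$\lambda t(t+d)\ge\lambda\gamma(\gamma+d)+2\lambda^2\gamma s\ge\tfrac4{243}(3+2d)(3+11d)+\tfrac{32}{27}s\ge d+s.$$
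The last step holds because $36-87d+88d^2$ has negative discriminant. By (2),
$$|A(\lambda r)|=t\,B(\lambda r)\ge\frac{\lambda t(t+d)}{s+d}\,B(r)\ge B(r).$$
Thus $\int_\lambda^\infty H_A\le\int_1^\infty(1-B^2)_+\,dr/r$. Since $\int_1^\lambda H_A\le\ln\lambda$, it follows that $\int_1^\infty D\le\ln\lambda$. Altogether,
$$\ln(1+y)+\int_y^\infty D\le\Big(\ln2-\frac d2\Big)+\frac d3+\Big(\ln\frac43+\frac d6\Big)=\ln\frac83<1.$$

**Case 2: $z<1$.** I first show that
$$B(r)\ge\frac{(r-y)(r-w)}{wy}=1+\frac{r(r-z)}{wy}\qquad\text{for }r\ge z.\tag{4}$$
Write $B(r)=\frac{r-y}yK(r)$, where $K(r)=\prod_{i\le n-2}(r/x_i-1)$. Then $K(z)=y/w\ge1$. Let $u$ be the smallest factor of $K(z)$, and let $\Pi$ be the product of the others. We have $\Pi\ge1$: either all factors are at least one, or $u<1$ and $\Pi=K(z)/u$. For $r\ge z$,
$$K(r)\ge\Pi\Big(\frac rz\,u+\frac rz-1\Big)\ge\frac rz\cdot\frac yw+\frac rz-1=\frac rw-1,$$
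which proves (4).

On $[y,z]$, (2) gives $B(r)\le r(r-y)/(zw)$. On $[z,1]$, (4) gives $B(r)\ge1+z(r-z)/(wy)$. Substituting these bounds into (3),
$$\int_y^1D\le\frac{(2-z)w}3+(1-z)+\frac{wy}{3z}=1-y-\frac{wz}3-\frac{w^2}{3z}\le1-y-\frac{wy+2w^2}3.\tag{5}$$

For the tail, (4) gives $|A(1+t)|\ge f(t)$ for $t\ge0$, where
$$f(t)=t+\frac{t(1+t)(1+t-z)}{wy}.$$
This function is increasing and convex, with $f(0)=0$. By Jensen's inequality,
$$\int_1^\infty D\le\int_0^\infty(1-f(t)^2)_+\,dt=\int_0^12\sigma f^{-1}(\sigma)\,d\sigma\le f^{-1}(2/3).$$

I claim that $f^{-1}(2/3)\le\tau$, where
$$\tau=\frac3{10}y^2+\frac{wy+2w^2}3.$$
The quadratic forms
$$30\tau-36wy=9y^2-26wy+20w^2,\qquad 30\tau-8z^2=y^2-6wy+12w^2$$
are positive definite. Hence $\tau\ge\frac65wy$ and $\tau\ge\frac4{15}z^2$. Using these two bounds in turn, and writing $\eta=1-z\in(0,1)$,
$$f(\tau)\ge\tau+\tfrac65(1+\tau)(1+\tau-z)\ge\frac{252+2\eta+172\eta^2-8\eta^3+32\eta^4}{375}>\frac23.$$
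This proves the claim. Adding (5) gives $\int_y^\infty D\le1-y+\frac3{10}y^2$.

Finally, $y-\frac3{10}y^2-\ln(1+y)$ vanishes at $0$, first increases and then decreases on $[0,1]$, and equals $0.7-\ln2>0$ at $1$. It is therefore nonnegative on $[0,1]$, which completes the proof. ∎

### B3: Surplus and Revenue

By Lemmas 4–6 and induction, $J(A)\le n+1$ whenever $A$ has $n$ roots. To pass to arbitrary polynomials, I use Gaussian quadrature (Szegő, 1975, Sections 3.3–3.4): a finite positive measure on $[0,L]$ with more than $n$ support points admits $n$ nodes in $(0,L)$ and positive weights that integrate every polynomial of degree at most $2n-1$ exactly.

**Lemma 7.** *Inequality (1) holds on every interval $[0,L]$ for every polynomial $P$ of degree at most $2n-1$.*

*Proof.* Let $s(r)$ be the largest maximizer of $P$ on $[r,L]$. This map is nondecreasing, and $s(r)\ge r$. Let $\mu$ be the image under $s$ of Lebesgue measure on $\{r:P(s(r))>0\}$. Then $\operatorname{Area}(P)=\int P\,d\mu$, and $\mu$ has no atom at $0$. Assume $\mu\ne0$, since otherwise the claim is trivial.

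If $\mu$ has more than $n$ support points, take its Gaussian nodes $x_i$ and weights $\nu_i$. Otherwise take its atoms and their masses. Let $A$ have these nodes as its roots. Both $P$ and $P_A$ are integrated exactly, and
$$P(x_i)\le\frac{\operatorname{Rev}(P)}{x_i}=\operatorname{Rev}(P)\,P_A(x_i).$$
Since $P_A(s(r))\le H_A(r)$,
$$\operatorname{Area}(P)=\sum_i\nu_iP(x_i)\le\operatorname{Rev}(P)\int P_A\,d\mu\le\operatorname{Rev}(P)\,J(A)\le(n+1)\operatorname{Rev}(P).\qquad∎$$

**Lemma 8.** *If $\phi$ is continuous and concave on $[0,L]$, then $\operatorname{Area}(\phi)\le2\operatorname{Rev}(\phi)$. If $\phi$ is a polynomial of degree at most two with $\phi(L)\le0$, then $\operatorname{Area}(\phi)\le\frac94\operatorname{Rev}(\phi)$.*

*Proof.* Let $R=\operatorname{Rev}(\phi)$. If $R=0$, then $\phi\le0$ and both claims hold. So let $R>0$ be attained at $s_0$.

A concave $\phi$ lies below the tangent to $R/s$ at $s_0$. Otherwise a chord of $\phi$ from $s_0$, and hence $\phi$ itself, would exceed $R/s$ near $s_0$. The triangle under that tangent has area $2R$, which proves the first claim.

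For the second claim, only a strictly convex $\phi$ remains. Since $R>0$ and $\phi(L)\le0$, it decreases from $\phi(0)>0$ to a first zero $u\le L$ and is nonpositive on $[u,L]$. Every quadratic satisfies
$$\int_0^u\phi=\frac{3u}4\phi(u/3)+\frac u4\phi(u).$$
Hence $\operatorname{Area}(\phi)=\frac94\cdot\frac u3\,\phi(u/3)\le\frac94R$. ∎

### B4: Proof of Proposition 2

The next lemma turns a surplus bound into a public experiment.

**Lemma 9.** *Let $\phi\le p$ be continuous on $[0,1]$, and let $C\ge1$. Suppose that for each $x\in[0,1)$, the function $\phi_x(s)=\phi(x+s)$ on $[0,1-x]$ satisfies $\operatorname{Area}(\phi_x)\le C\operatorname{Rev}(\phi_x)$. Then some $G\in\mathcal G$ has $S_G\ge\phi/C$.*

*Proof.* Let $S(r)=\frac1C\max_{s\in[r,1]}\phi(s)_+$. This function is continuous and nonincreasing, with values in $[0,1]$. If ties are broken against Sender, then $p(1)=0$ and so $S(1)=0$. By Lemma 1,
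$$\int_x^1S=\operatorname{Area}(\phi_x)/C\le\operatorname{Rev}(\phi_x)\le c(x).$$
Now apply Lemma 2. ∎

Suppose case (a) of Lemma 3 holds, with certificate $P$. Put $n=\lfloor k/2\rfloor+1$, so that $k\le2n-1$. Lemmas 7 and 9 give $G\in\mathcal G$ with $S_G\ge P/(n+1)$. Integrating against any $T\in\mathcal T$ yields $V\ge W/(n+1)$. If $k=2$ and ties are broken against Sender, then $P(1)\le0$, and Lemma 8 replaces $n+1$ by $9/4$.

Suppose instead that case (b) holds, with $N\le\lfloor k/2\rfloor+1$ points. Choose a nearly optimal $G$ for each point and mix these distributions equally. This gives $V\ge W/N$, which implies both bounds. ∎

### B5: Proof of Proposition 3

Proposition 2 supplies the upper bounds, so only the examples are needed.

*Part 1.* Let $n=\lceil k/2\rceil$ and $N=\lfloor k/2\rfloor+1$, and fix $\varepsilon\in(0,1/2)$. Put $x_i=\varepsilon^{\,n+1-i}$ for $i=1,\dots,n+1$, and let $A$ have roots $x_1,\dots,x_n$. Define
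$$P(r)=\begin{cases}\dfrac{1-A(r)^2}r & k\text{ odd},\\[2mm] \dfrac{1-(1-r)A(r)^2}r & k\text{ even}.\end{cases}$$
This polynomial has degree $k$ and the following properties:

- $P(r)\le1/r$ on $(0,1]$, with equality at $x_1,\dots,x_N$.
- $P(r)\ge(2-r/x_1)/x_1$ on $[0,2x_1]$, since the factors other than $1-r/x_1$ lie in $[0,1]$ there.
- If $k$ is odd, then $P\le0$ on $[2\varepsilon,1]$.

Take a binary prior with $\pi\max_{[0,1]}P\le1$. Then $\pi P\le p$ on $[0,1)$. The inequality also holds at $1$, because either $k$ is odd and $P(1)\le0$, or ties favor Sender and $p(1)=\pi$.

Let $t_1=2x_1$ and $t_i=x_i$ for $2\le i\le N$. Take the known moments to be those of
$$T^*=\frac{t_1}{t_N}\,U[0,t_1]+\sum_{i=2}^N\frac{t_i-t_{i-1}}{t_N}\,\delta_{t_i}.$$
Its cdf satisfies $T^*(q)\le q/t_N$. Therefore
$$V\le\sup_{G\in\mathcal G}\int T^*(q)\,dG(q)\le\frac\pi{t_N}.\tag{6}$$
Every $T\in\mathcal T$ integrates $P$ as $T^*$ does, so
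$$W\ge\pi\int P\,dT^*\ge\frac\pi{t_N}\Big(2+\sum_{i=2}^N\frac{t_i-t_{i-1}}{t_i}\Big)\ge\frac\pi{t_N}\big(2+(N-1)(1-2\varepsilon)\big).\tag{7}$$
Proposition 2 shows that $V>0$. As $\varepsilon\to0$, the resulting lower bound on $W/V$ tends to $N+1$.

*Part 2.* Take the first two moments of $U[0,1]$ and a binary prior with $\pi\le4/27$. As in (6), $V\le\pi$. The quadratic $P=\frac{27}4(1-r)^2$ satisfies $\pi P\le p$, so $W\ge\pi\int_0^1P=\frac94\pi$.

*Part 3.* Use the example of Part 1 for the odd number $k-1$, but let Sender know $k$ moments of $T^*$. Both (6) and (7) still hold. ∎

## Appendix C: Omitted Proofs for Section 6

### C1: Proof of Proposition 4

Let $\sigma$ be the supremum of $\int\phi\,dT_0$ over continuous concave $\phi\le p$. I first show that $W\le\sigma$, using the standard Hahn–Banach argument for the convex order (see Strassen, 1965).

For $g\in C[0,1]$, define
$$\Gamma(g)=\inf\Big\{\int\varphi\,dT_0\ \Big|\ \varphi\ge g\text{ is continuous and convex}\Big\}.$$
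This functional is sublinear. For any given $g$, some linear functional dominated by $\Gamma$ therefore agrees with $\Gamma$ at $g$. Domination implies that this functional is positive, maps $1$ to $1$, and is at most $\int\varphi\,dT_0$ at every continuous convex $\varphi$. It is thus integration against some $T\in\mathcal T$.

With ties against Sender, each $S_G$ is lower semicontinuous, and so is $p$. Choose continuous functions $p_j\uparrow p$. The previous paragraph with $g=-p_j$ gives $T_j\in\mathcal T$ such that $\int p_j\,dT_j\le\sigma$. A weak limit point $T\in\mathcal T$ satisfies $\int p_i\,dT\le\sigma$ for every $i$. By monotone convergence, $W\le\int p\,dT\le\sigma$.

Now take any continuous concave $\phi\le p$. Lemmas 8 and 9 give $G\in\mathcal G$ with $S_G\ge\phi/2$. For every $T\in\mathcal T$,
$$\int S_G\,dT\ge\frac12\int\phi\,dT\ge\frac12\int\phi\,dT_0.$$
Hence $V\ge\sigma/2\ge W/2$. ∎

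### C2: Proof of Corollary 1

Keep $\varepsilon$, $P$, and $T^*$ from Part 1 of Appendix B5. Inequality (6) holds for every prior with mean $\pi$. Let $\pi'=\mathbb E_F[\omega\,\mathbf 1(\omega>2\varepsilon)]$, and suppose $\pi'>0$.

Consider a message sent in all states above $2\varepsilon$ and with some probability in the other states. Its total probability $\rho$ can be any number in $[1-F(2\varepsilon),1]$, and its posterior mean is at least $\pi'/\rho$. Since $1-F(2\varepsilon)<\pi'/(2\varepsilon)$, it follows that $p(r)\ge\min\{1,\pi'/r\}$ for $r\le2\varepsilon$.

Because $P\le0$ on $[2\varepsilon,1]$, we have $\pi'P\le p$ whenever $\pi'$ is small enough. Then (7) holds with $\pi'$ in place of $\pi$, and
$$\frac WV\ge\frac{\pi'}\pi\big(2+(N-1)(1-2\varepsilon)\big).$$

For an integer $j\ge2$, let $F$ put weight $1/j$ on the Beta$(1,2)$ distribution and the remaining weight on the Beta$(1,j^2)$ distribution. Its density is a strictly decreasing polynomial. As $j\to\infty$,
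$$\pi\to0\qquad\text{and}\qquad\frac{\pi'}\pi\to6\int_{2\varepsilon}^1\omega(1-\omega)\,d\omega.$$
Letting $\varepsilon\to0$ shows that the supremum of $W/V$ is at least $N+1=(k+3)/2$. Proposition 2 gives the reverse inequality. ∎
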